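# The Guard-Band Law for Complementary Filtering on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complementary filtering on Lie groups is studied at finite noise amplitude and along arbitrary bounded motions. The velocity error has spectrum in $[-a,a]$ in the body frame, and the output noise has no spectrum in $(-b,b)$ in the reference frame. On every connected amenable matrix Lie group, including $SO(3)$ and $SE(3)$, both errors can be removed causally to any accuracy under two conditions. The mean rotation rate must be less than the guard band $b-a$, and the output noise must lie below an amplitude that does not depend on the accuracy. The threshold $b-a$ is sharp on $SE(3)$ and on all compact nonabelian groups, and the law fails on every nonamenable group. Below the threshold the error decays exponentially with the length of the data window, and a periodically reset filter reaches accuracy $\varepsilon$ with a number of states polylogarithmic in $1/\varepsilon$. In contrast, gradient attitude observers built from scalar transfer functions have, for bounded correction signals, an error floor independent of their order. An explicit amplitude range is obtained for attitude estimation.

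## I. Introduction

A complementary filter combines two sensors whose errors occupy different frequency bands [1]. On a vector space its error does not depend on the motion. If the bands are separated, a sufficiently selective filter makes that error as small as desired.

Nonlinear complementary filters were developed on $SO(3)$ in [2], and on general Lie groups in [3] and [4]. Zlotnik and Forbes [5] introduced frequency shaping into this theory. They passed the gradient innovation through a linear time-invariant (LTI) system of arbitrary order and added an internal model for harmonic velocity errors. Their stability theorems assume exact outputs, and noise rejection is designed on a linearization.

Later work includes low-pass filtering in a nearly inertial frame [6], $H_\infty$ attitude filtering [7], and complementary filtering from scalar measurements [8]. Adaptive internal models reject finitely many unknown harmonics in other classes of nonlinear systems [9]. These results leave open the question that motivates higher-order designs: can noise with separated spectra still be removed when the state evolves on a Lie group?

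The difficulty is that the two errors are resolved in different frames. The unknown motion modulates one relative to the other, and even a slow rotation can have sidebands at every frequency. The nonlinearity of the group mixes the bands further.

This paper identifies the deciding condition. If the velocity error occupies $[-a,a]$, the output noise avoids $(-b,b)$, and the mean rotation rate is at most $\Omega$, the condition is

$$a+\Omega<b. \tag{1}$$

Under (1), for bounded motions on an amenable group and output noise below a fixed amplitude, the state can be estimated causally to any accuracy (Theorem 1). No spectral assumption is made on the motion, and its peak rate may far exceed $b$. Neither the threshold nor amenability can be relaxed (Theorem 2). Filters of polylogarithmic order suffice (Theorem 3), whereas raising the order of scalar transfer functions in [5], with bounded corrections, does not (Proposition 1).

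The proof combines the oscillation theorem of Eremenko and Novikov [10], conjectured by Logan, with the device of averaging zero counts over directions, as in [11]. The estimator follows the moving-horizon idea [12]. Its finite-order realization is a higher-order form of inertial preintegration [13]. A classical relative of the problem is the recovery of a band-limited signal after a known static distortion [14].

Section II fixes notation. Section III states the problem and the main results. The finite-order filter is given in Section IV, attitude estimation is treated in Section V, and Section VI concludes. The theorems are proved in the appendices.

## II. Mathematical Preliminaries and Notation

Let $G$ be a nontrivial connected closed matrix Lie group with Lie algebra $\mathfrak g$. An inner product on $\mathfrak g$ defines a right invariant distance $d$ on $G$. Vector and operator norms are written $|\cdot|$, and the supremum norm of a signal is written $\|\cdot\|$. Relations involving derivatives hold almost everywhere. The constant $C$ may change from line to line.

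The *rotation rate* of $v\in\mathfrak g$ is

$$\varrho(v)=\max\{|\operatorname{Im}\lambda| : \lambda \text{ is an eigenvalue of } \operatorname{ad}_v\}.$$

It is continuous and $\operatorname{Ad}$-invariant. On $SO(3)$ and $SE(3)$ it is the angular speed, and on nilpotent groups it vanishes.

The group is *amenable* if the Levi factor of $\mathfrak g$ is compact or zero. Otherwise $\mathfrak g$ contains a copy of $\mathfrak{sl}_2(\mathbb R)$. Compact groups, solvable groups, $SE(3)$ and the extended pose group $SE_2(3)$ are amenable.

On $SO(3)$, the algebra is identified with $\mathbb R^3$ through $x\mapsto x^\times$, and $d$ is the rotation angle. The standard basis is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\operatorname{vex}(M)^\times=(M-M^{\mathsf T})/2$.

The spectrum of a bounded signal on $\mathbb R$ is the support of its distributional Fourier transform. Let $\mathcal L_a$ denote the bounded signals with spectrum in $[-a,a]$, and $\mathcal H_b$ those with no spectrum in $(-b,b)$. Both classes are closed under bounded pointwise limits. Multiplication by a function in $\mathcal L_\gamma$, with $\gamma<b$, maps them into $\mathcal L_{a+\gamma}$ and $\mathcal H_{b-\gamma}$. Every $f\in\mathcal L_a$ is entire and satisfies [15]

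$$|f(z)|\le\|f\|e^{a|\operatorname{Im}z|},\qquad \|\dot f\|\le a\|f\|. \tag{2}$$

## III. Complementary Filtering on a Lie Group

### A. Measurement Model

Let $G$ act smoothly and properly on the right of a manifold, and let $\bar y$ be a reference point with trivial stabilizer. Fix a chart $\chi$ with $\chi(\bar y)=0$. The system and its measurements are

$$\dot X=Xv,\qquad v_y=v+w,\qquad y=\chi^{-1}(n)\cdot X. \tag{3}$$

As in [5], $w$ is resolved in the body frame and $n$ perturbs the reference. The model covers the following sensors.

- The *full-state sensor* is $y=\exp(n)X$.
- The *vector sensor* on $SO(3)$ is $y_j=X^{-1}(\bar y_j+n_j)$, with at least two nonparallel references.
- The *landmark sensor* on $SE(3)$ has the same formula, with at least three noncollinear points.

For the last two sensors the spectral condition will be placed on the displacements $n_j$. This agrees with the multiplicative noise of [5] to first order only.

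The *residual* of an estimate is $\operatorname{res}(\hat X,y)=\chi(y\cdot\hat X^{-1})$, so that $\operatorname{res}(X,y)=n$. Fix $0<a<b$.

**Definition 1 (Scenario).** Let $\Omega\ge0$, $B\ge2$, $r>0$ and $\eta\ge0$. A *scenario* is a triple $(X,w,n)$ on $\mathbb R$, with $X$ locally Lipschitz and $n$ continuous, such that:

(i) $|v|$, $|\operatorname{Ad}_X|$ and $|\operatorname{Ad}_X^{-1}|$ are at most $B$, and
$$\int_s^t\varrho(v)\le\Omega(t-s)+B\qquad\text{for all } s<t;$$

(ii) $\|w-w_0\|\le\eta$ for some $w_0\in\mathcal L_a$ with $\|w_0\|\le B$;

(iii) $\|n-n_0\|\le\eta$ for some $n_0\in\mathcal H_b$ with $\|n_0\|\le r$.

The bound $B$ is arbitrary, and $\eta$ allows for broadband leakage. The spectra may be continuous.

### B. Error Floor of LTI Designs

On $SO(3)$, with the full-state sensor and the standard trace cost, the observer of [5] with scalar transfer functions is

$$\dot{\hat X}=\hat X(v_y-\hat w)^\times-u^\times\hat X,\qquad u=H(s)z,\qquad \hat w=K(s)(\hat X^{\mathsf T}z), \tag{4}$$

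where $z=\operatorname{vex}(\hat Xy^{\mathsf T})$ and $K$ represents the disturbance observer.

Let $0<r,\vartheta<\pi/2$ and $W>0$. Put $\Lambda=b\,\mathbf e_3^\times$, $P=\exp(t\Lambda)$ and $U=\exp(\vartheta\,\mathbf e_2^\times)$. The coning motion $X=PUP^{\mathsf T}$ has angular speed $2b\sin(\vartheta/2)$, which may be arbitrarily small. Consider two experiments along it. In the first, $w=0$ and $n=rP\mathbf e_1$. In the second, $w=W\mathbf e_3$ and $n=0$.

**Proposition 1.** Let $H$ and $K$ be proper real rational functions of any order. Suppose that in each experiment some solution of (4) eventually satisfies $d(\hat X,X)\le\varepsilon$ and $|u|,|\hat w|\le\Gamma$. Then

$$\varepsilon\ge\frac{W\sin r\,\sin\vartheta}{2b+W+7\Gamma}.$$

*Proof.* Replace $u,\hat w,z$ by $P^{\mathsf T}u,P^{\mathsf T}\hat w,P^{\mathsf T}z$. Define $R=P^{\mathsf T}\hat XX^{\mathsf T}P$, $m=U\hat w$ and $z'=R^{\mathsf T}z$. In this frame the input of $K$ is $U^{\mathsf T}z'$, and

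$$\dot R+[\Lambda,R]=R(Uw-m)^\times-u^\times R. \tag{5}$$

Average against $T^{-1}\psi(t/T)$, where $\psi$ is a smooth probability density supported in $(1,2)$. Let $T\to\infty$ along a sequence for which all averages converge, and denote the limits by bars. Derivatives of bounded signals average to zero.

Write $H=p/q$ with $p,q$ coprime. Then $q(\Lambda)\bar u=p(\Lambda)\bar z$. By Bézout's identity, $\bar z=q(\Lambda)\zeta$ and $\bar u=p(\Lambda)\zeta$ for some vector $\zeta$.

Let $\Sigma=\operatorname{diag}(1,-1,1)$. Since $\Lambda^{\mathsf T}\Sigma=\Sigma\Lambda$, the matrix $q(\Lambda)^{\mathsf T}\Sigma p(\Lambda)$ is symmetric. The same argument applies to $K$, and $\Sigma$ commutes with $U$. The two experiments therefore satisfy the reciprocity relation

$$\bar z_1\cdot\Sigma\bar u_2+\bar z_1'\cdot\Sigma\bar m_2=\bar z_2\cdot\Sigma\bar u_1+\bar z_2'\cdot\Sigma\bar m_1. \tag{6}$$

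Eventually $|R-I|\le\varepsilon$. Hence $\bar z_1$ and $\bar z_1'$ are within $\varepsilon$ and $2\varepsilon$ of $-\sin r\,\mathbf e_1$, while $|\bar z_2|,|\bar z_2'|\le\varepsilon$. Equation (6) gives
$$\sin r\,|\mathbf e_1\cdot(\bar u_2+\bar m_2)|\le5\varepsilon\Gamma.$$
Averaging (5) gives $|\bar u_2+\bar m_2-WU\mathbf e_3|\le\varepsilon(2b+W+2\Gamma)$. The claim follows because $\mathbf e_1\cdot U\mathbf e_3=\sin\vartheta$. $\Box$

The linearized model has a floor even without the bound $\Gamma$. Let $x_1$ and $x_2$ be its steady errors in the rotating frame, for unit noise and unit bias. Then $z_1=z_1'=x_1-\mathbf e_1$ and $z_2=z_2'=x_2$, with $u_1+m_1=-\Lambda x_1$ and $u_2+m_2=U\mathbf e_3-\Lambda x_2$. Substitution in (6) yields

$$|x_1|+b|x_2|\ge\sin\vartheta.$$

Suppose such a design cancels constant bias, so that $x_2=0$. At a given angular speed $\Omega$, its worst-case noise gain at a high frequency $b$ is then at least about $\Omega/b$. The worst-case roll-off is thus at best first order.

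### C. Estimator Design

The floor is avoided by imposing each spectral constraint in its own frame, over a window of data.

**Definition 2 (Fit).** A *fit of radius $\rho$* on $[t-L,t]$ is a Lipschitz curve $\hat X$ on this interval, together with $\hat w\in\mathcal L_a$ and $\hat n\in\mathcal H_b$ of norm at most $B$, such that on the interval

$$|\hat X^{-1}\dot{\hat X}-v_y+\hat w|\le e^{-L},\qquad |\operatorname{res}(\hat X,y)-\hat n|\le e^{-L},\qquad |\operatorname{res}(\hat X,y)|\le\rho. \tag{7}$$

At time $t$ the estimator selects any fit and returns its endpoint $\hat X(t)$. It uses only the last $L$ units of data and needs no initial estimate.

### D. Convergence Results

**Theorem 1 (Guard-band law).** Let $G$ be amenable, let $a+\Omega<b$, and fix $B$ and a sensor (3). There are constants $\rho,c,\sigma\in(0,1]$ and $C$ such that the following holds whenever $L\ge1$, $r+\eta\le\rho$ and $\eta\le e^{-L}$. The measurements of every scenario admit a fit of radius $\rho$ on every interval $[t-L,t]$, and every such fit satisfies

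$$d(\hat X(t),X(t))+\sup_{[t,\,t+\sigma L]}|\hat w-w|\le Ce^{-cL}. \tag{8}$$

*Proof.* See Appendix A.

The amplitude $\rho$ does not depend on $L$. For $\eta=0$, the worst-case error therefore tends to zero while both noise amplitudes stay fixed. For small leakage $\eta>0$, the choice $L=\log(1/\eta)$ gives error at most $C\eta^c$.

For the converse, call two scenarios *ambiguous* if they produce the same $(v_y,y)$ for all time while their states stay a positive distance apart. No estimator, causal or not, can be arbitrarily accurate on both.

**Theorem 2.** Consider the full-state sensor with $\eta=0$. For all sufficiently large $B$ and every $r>0$, the following statements hold.

(i) Suppose that $\exp(t\operatorname{ad}_\zeta)$ is bounded and nonconstant for some $\zeta\in\mathfrak g$. If $a+\Omega>b$, ambiguous scenarios exist. They also exist for the vector and landmark sensors.

(ii) If $G$ is not amenable, ambiguous scenarios exist even for $\Omega=0$.

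(iii) On every $G$ there are $c',C'>0$ such that any estimator using only the last $L$ units of data has worst-case error at least $c'e^{-C'L}$.

*Proof.* See Appendix B.

Item (i) covers $SE(3)$ and every compact nonabelian group. By item (ii), the guard-band law holds on $G$ if and only if $G$ is amenable. By item (iii), the decay in (8) cannot be faster than exponential.

## IV. Finite-Order Filter

A window of data is infinite-dimensional, and neither $v$ nor $n$ is band-limited. Nevertheless, a small number of integrals retains what is needed. The filter consists of a coarse stage followed by refining stages, each of which squares the error $d(\hat X,X)+|\hat w-w|$.

*Coarse stage.* Let $r_0$ bound $r$ and $\eta$, and put $\tau=\sqrt{r_0}$. Every $\tau$ units of time, choose $Y\in G$ with $|\operatorname{res}(Y,y)|\le2r_0$. Set $\hat w=\tau^{-1}\log(Y^{-1}\hat X)$, and then reset $\hat X$ to $Y$. Between resets, $\dot{\hat X}=\hat Xv_y$.

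*Refining stage.* Suppose the incoming estimates $(X_{\rm in},w_{\rm in})$ have error at most $\epsilon$. With $c$ and $\sigma$ from Theorem 1, set

$$L=\frac3c\log\frac1\epsilon,\qquad m=\lceil(3+15b)L\rceil,\qquad N=\lceil6/c\rceil.$$

Let $\ell_0,\dots,\ell_m$ be the orthonormal Legendre polynomials on $[0,L]$. Extend $\operatorname{res}(F,y)$ smoothly from a neighborhood of $(I,\bar y)$ to all matrices $F$ and all $y$. Let $\Pi(F,y)$ be its Taylor polynomial of degree $N$ in $F$ at $I$.

The unknown is $\theta=(F_0,p)$, where $F_0$ is a matrix and $p$ is a $\mathfrak g$-valued polynomial of degree at most $m$. On a window with local time $[0,L]$, integrate

$$\begin{aligned}
\dot Z&=Z(v_y-w_{\rm in}), & \dot F_j&=F_{j-1}\operatorname{Ad}_Z(w_{\rm in}-p),\quad 1\le j\le N,\\
\dot\beta&=|w_{\rm in}-p|^2, & \dot\mu_i&=\ell_i\,\Pi(F_0+\dots+F_N,\ y\cdot Z^{-1}),\quad 0\le i\le m.
\end{aligned} \tag{9}$$

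Here $Z(0)=X_{\rm in}(0)$, and the other integrals start at zero. The quantities $F_j,\beta,\mu_i$ are polynomials in $\theta$. The filter stores their coefficients, so (9) runs without knowledge of $\theta$.

At time $L$, choose $\theta$ such that:

- **(a)** $F_0\in G$, $d(F_0,I)\le\epsilon$ and $\beta\le4L\epsilon^2$;
- **(b)** $|p-w'|\le e^{-L}$ on $[0,2L]$ for some $w'\in\mathcal L_a$ with $\|w'\|\le B$;
- **(c)** the vector $(\mu_i)$ is within $e^{-2L}$ of $\big(\int_0^L\ell_i\nu\big)_i$ for some $\nu\in\mathcal H_b$ with $\|\nu\|\le r_0$.

Conditions (b) and (c) place $p$ and $\mu$ in fixed finite-dimensional convex sets.

Let $F$ be a point of $G$ nearest to $F_0+\dots+F_N$, and reset $\hat X=FZ(L)$. For the next $\sigma L$ units of time, output $\hat w=p$ and propagate $\dot{\hat X}=\hat X(v_y-p)$. A new window starts every $\sigma L$ units. If an operation in any stage is undefined during the transient, a default value is used.

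**Theorem 3.** Under the hypotheses of Theorem 1, there are $r_0,k,C>0$ with the following property. For every $\varepsilon\in(0,1/2)$, a cascade of these stages with at most $C(\log1/\varepsilon)^k$ scalar states, started at time zero, satisfies

$$d(\hat X,X)+|\hat w-w|\le\varepsilon\qquad\text{for all } t\ge C\log(1/\varepsilon).$$

This holds for all initial estimates and every scenario with $r\le r_0$ and $\eta\le\varepsilon^k/C$.

*Proof.* See Appendix C.

The theorem bounds the order and the settling time. It makes no claim about the cost of solving (a)–(c).

## V. Attitude Estimation Example

The amplitude $\rho$ in Theorem 1 comes from a compactness argument. On $SO(3)$ it becomes explicit when the peak rate is bounded.

**Theorem 4.** Let $G=SO(3)$ with the full-state sensor, $\eta=0$, $B\ge a+b$ and $0<r<\pi/2$. Consider the scenarios with $|v|\le\Omega$. Let $\mathcal E$ be the infimum, over causal estimators, of the worst-case error angle.

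(i) If $a+\Omega<b\cos r\cos(r/2)$, then (8) holds for all fits of radius $r$, with suitable $c,\sigma,C>0$. Hence $\mathcal E=0$.

(ii) If $\Omega^2\ge a^2+b^2-2ab\cos r$, then $\mathcal E=r$.

*Proof.* See Appendix D.

In case (ii), no filter improves on the raw measurement in the worst case. Both thresholds for $\Omega$ equal $b-a+O(r^2)$, so the transition from perfect rejection to none is abrupt.

As an illustration, take the bands used in the simulations of [5], namely $a=0.2\pi$ and $b=8\pi$ rad/s. For $r=0.4$ rad, the optimal error is zero at angular speeds up to $22.0$ rad/s and is $0.4$ rad from $24.6$ rad/s onward. At the peak speed simulated there, about $0.285$ rad/s, item (i) allows attitude noise of amplitude $87^\circ$.

## VI. Conclusion

On an amenable Lie group, spectrally separated errors can be removed causally along bounded motions whose mean rotation rate is below the guard band, provided the output noise is below a fixed amplitude. Both the threshold and the class of groups are sharp, and polylogarithmic filter order suffices. The boundary case $a+\Omega=b$, the exact threshold at a prescribed noise amplitude, and the efficient computation of a fit remain open.

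## Appendix A: Proof of Theorem 1

Two known results are used.

**Lemma 1 ([10, Theorem 1]).** If $f\in\mathcal H_b$ is real-valued and nonzero, its number $s(T)$ of sign changes on $[0,T]$ satisfies $\liminf_{T\to\infty}s(T)/T\ge b/\pi$.

**Lemma 2 (Crofton formula [16]).** Let $f$ be a locally Lipschitz curve in a unit sphere, and let $\xi$ be uniformly distributed on that sphere. The mean number of zeros of $\xi\cdot f$ is $\operatorname{length}(f)/\pi$.

Let $\mathcal A$ be the closure, under locally uniform convergence, of the functions $\operatorname{Ad}_{X(\cdot)}$ allowed by Definition 1(i). These functions are equi-Lipschitz and are uniformly bounded together with their inverses. Hence $\mathcal A$ is compact. It is also invariant under time shifts.

Fix $a'>a$ and $b'<b$ with $a'+\Omega<b'$.

**Lemma 3.** If $A\in\mathcal A$, $\delta\in\mathcal L_{a'}$ and $A\delta\in\mathcal H_{b'}$, then $\delta=0$.

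*Proof.* Choose a chain of ideals $0=\mathfrak g_0\subset\dots\subset\mathfrak g_l=\mathfrak g$ whose successive quotients are irreducible under $\operatorname{ad}$. The image of $\mathfrak g$ on such a quotient is the sum of its center and a semisimple ideal [17, Ch. I, §6]. By amenability, that ideal generates a compact group.

By Schur's lemma, the center consists of real scalars, or lies in $\mathbb RI+\mathbb R\mathsf J$ for a complex structure $\mathsf J$ commuting with the image. Average an inner product over the compact group, and over $\exp(t\mathsf J)$ if $\mathsf J$ is present. Then $\operatorname{ad}_v$ acts as a scalar plus a skew map, and the skew map has norm at most $\varrho(v)$.

Since $G$ is connected, $\operatorname{Ad}_{X(t)}$ acts on the quotient as $\lambda(t)Q(t)$, with $\lambda>0$, $Q$ orthogonal, and

$$\int_s^t|\dot Q|\le\Omega(t-s)+B. \tag{10}$$

These properties pass to all of $\mathcal A$, because length is lower semicontinuous.

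Suppose $\delta\ne0$. Take the least $j$ such that $\delta$ has values in $\mathfrak g_j$, and project to $\mathfrak g_j/\mathfrak g_{j-1}$. This gives a nonzero $\delta\in\mathcal L_{a'}$ with $g=\lambda Q\delta\in\mathcal H_{b'}$. Shift time so that $\delta(0)\ne0$.

For $f=\delta$ or $f=g$, let $N_f(T)$ be the number of distinct zeros of $\xi\cdot f$ in $[-T,T]$, averaged over unit vectors $\xi$. The vectors $\delta$ and $g$ vanish at the same finitely many points of this interval. Elsewhere $g/|g|=Q\delta/|\delta|$. Lemma 2 and (10) therefore give

$$N_g(T)\le N_\delta(T)+(2\Omega T+B)/\pi. \tag{11}$$

Apply Jensen's formula and (2) to $\xi\cdot\delta$, and average over $\xi$. This yields

$$\int_0^R\frac{N_\delta(T)}{T}\,dT\le\frac{2a'R}{\pi}+\mathbb E\log\frac{\|\delta\|}{|\xi\cdot\delta(0)|}.$$

The last term is finite, so $\liminf N_\delta(T)/T\le2a'/\pi$.

For almost every $\xi$, the continuous function $\xi\cdot g$ is a nonzero element of $\mathcal H_{b'}$. Lemma 1 on both half-lines and Fatou's lemma give $\liminf N_g(T)/T\ge2b'/\pi$. With (11), this implies $b'\le a'+\Omega$, a contradiction. $\Box$

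**Lemma 4.** There is a constant $C_0$ such that

$$\|x\|+\|\delta\|\le C_0\big(\|\dot x-A\delta\|+\|x-\nu\|\big)$$

for all $A\in\mathcal A$, $\delta\in\mathcal L_{a'}$, $\nu\in\mathcal H_{b'}$ and bounded Lipschitz $x:\mathbb R\to\mathfrak g$.

*Proof.* Otherwise there is a sequence for which the left side equals one and the bracket tends to zero. Shift time so that $|x_j(0)|+|\delta_j(0)|\ge1/3$. The functions $x_j,\delta_j,A_j$ are bounded and equi-Lipschitz, so a subsequence converges locally uniformly.

The limit satisfies $\dot x=A\delta$, with $\delta\in\mathcal L_{a'}$ and $x\in\mathcal H_{b'}$. Thus $A\delta\in\mathcal H_{b'}$, and Lemma 3 gives $\delta=0$. Then $x$ is a constant in $\mathcal H_{b'}$, so $x=0$. This contradicts the normalization at time zero. $\Box$

The theorem is now proved in three steps. The triple $(X,w_0,n_0)$ is a fit, which settles existence. Take $t=0$ and consider any fit.

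*Step 1: Error dynamics.* Put $E=X\hat X^{-1}$, $A=\operatorname{Ad}_X$ and $\delta=\hat w-w_0\in\mathcal L_a$. By (7),

$$\dot EE^{-1}=A\big(v-\hat X^{-1}\dot{\hat X}\big)=A\delta+O(e^{-L}). \tag{12}$$

Both $n$ and $\operatorname{res}(\hat X,y)=\chi(\chi^{-1}(n)\cdot E)$ have norm at most $\rho$. Properness and the trivial stabilizer force $E\to I$ uniformly as $\rho\to0$. Hence $x=\log E$ is well defined and small, and

$$\operatorname{res}(\hat X,y)=n+\Xi x+O\big(|x|(|x|+|n|)\big), \tag{13}$$

where the derivative $\Xi$ of the orbit map is injective.

Let $\Xi^+$ be a left inverse of $\Xi$, and put $\nu=\Xi^+(\hat n-n_0)\in\mathcal H_b$. Fix $\gamma>0$ with $\gamma\le\min\{a'-a,\ b-b',\ 1/(4C_0)\}$. For sufficiently small $\rho$, equations (12) and (13) give, on $[-L,0]$,

$$|\dot x-A\delta|\le\gamma|\delta|+Ce^{-L},\qquad |x-\nu|\le\gamma|x|+Ce^{-L}. \tag{14}$$

This choice of $\rho$ does not involve $L$.

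*Step 2: Decay inside the window.* For $2/\gamma\le D\le L/2$, define

$$J=[-2D,0],\quad m=\lfloor\gamma D\rfloor,\quad \phi(s)=\left(\frac{\sin(1+s/D)}{1+s/D}\right)^{m},\quad \kappa=(\sin1)^m. \tag{15}$$

Then $\phi\in\mathcal L_\gamma$ and $\phi(-D)=1$. On $J$ one has $\phi\ge\kappa$ and $|\dot\phi|\le\gamma\phi$. At the endpoints of $J$ one has $\phi=\kappa$, and outside $J$ one has $|\phi|\le\kappa$.

Let $\tilde x=(\phi-\kappa)x$ on $J$ and $\tilde x=0$ elsewhere. This function is Lipschitz on $\mathbb R$. Put $S=\|\tilde x\|+\|\phi\delta\|$. Since $x,\delta,\nu$ are uniformly bounded, (14) gives

$$\|\dot{\tilde x}-A\phi\delta\|+\|\tilde x-\phi\nu\|\le2\gamma S+C(\kappa+e^{-L}).$$

Now $\phi\delta\in\mathcal L_{a'}$ and $\phi\nu\in\mathcal H_{b'}$. Lemma 4 and $2\gamma C_0\le1/2$ therefore yield $S\le C(\kappa+e^{-L})$. Evaluation at $-D$ gives constants $c_1>0$ and $C_1\ge2B$ with

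$$|x(-D)|+|\delta(-D)|\le C_1e^{-c_1D},\qquad 0\le D\le L/2. \tag{16}$$

The range $D<2/\gamma$ is covered by enlarging $C_1$.

*Step 3: Extrapolation to the present.* Let $f$ be a coordinate of $\delta/C_1$ in an orthonormal basis. Then $|f|\le1$ on $\mathbb R$, and $\log|f(-s)|\le-c_1s$ for $0\le s\le L/2$.

Let $\sigma<1/4$ and $|z|\le2\sigma L$. By (2), the Poisson inequality applies in each half-plane and gives

$$\log|f(z)|\le|\operatorname{Im}z|\left(a-\frac1\pi\int_{2\sigma L}^{L/2}\frac{c_1s\,ds}{|z+s|^2}\right)\le|\operatorname{Im}z|\left(a-\frac{c_1}{4\pi}\log\frac1{4\sigma}\right).$$

Fix $\sigma$ so that the last bracket is at most $-1$. For real $s$ with $|s|\le\sigma L$, average the subharmonic function $\log|f|$ over the circle of radius $\sigma L$ centered at $s$. This gives $\log|f(s)|\le-2\sigma L/\pi$.

Together with (16), it follows that $|\delta|\le Ce^{-c_2L}$ on $[-L/2,\sigma L]$ for some $c_2>0$. Integration of (12) then gives

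$$d(E(0),I)\le|x(-L/2)|+CL\big(e^{-c_2L}+e^{-L}\big).$$

Since $|\hat w-w|\le|\delta|+\eta$, the estimate (8) follows. $\Box$

## Appendix B: Proof of Theorem 2

Items (i) and (ii) use the same construction. Suppose that $\exp(t\operatorname{ad}_\zeta)$ is bounded, and that $\operatorname{ad}_\zeta$ has spectral radius one on a subalgebra $\mathfrak h$ containing $\zeta$. Choose a nonzero $\xi\in\mathfrak h$ with $\operatorname{ad}_\zeta^2\xi=-\xi$, and let $U\in\exp\mathfrak h$. The signal $\xi_t=\exp(bt\operatorname{ad}_\zeta)\xi$ has frequencies $\pm b$. For $s>0$ define

$$X_\pm=e^{bt\zeta}e^{\pm s\xi}Ue^{-at\zeta},\qquad n_\pm=\mp s\,\xi_t. \tag{17}$$

Both outputs $\exp(n_\pm)X_\pm$ equal $e^{bt\zeta}Ue^{-at\zeta}$. The velocities are

$$v_\pm=\exp(at\operatorname{ad}_\zeta)\big(b\operatorname{Ad}_{U^{-1}\exp(\mp s\xi)}\zeta-a\zeta\big), \tag{18}$$

and they belong to $\mathcal L_a$. With $w_\pm=\mp(v_+-v_-)/2$, the velocity measurements also coincide.

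For small $s$, one has $\|n_\pm\|\le r$, and $X_+X_-^{-1}=\exp(2s\xi_t)$ stays away from $I$. The signals $v_\pm$, $w_\pm$ and $\operatorname{Ad}_{X_\pm}^{\pm1}$ are bounded uniformly for $s\le1$. It remains to check the rotation rate, which is constant in time by (18).

*(i)* Scale $\zeta$ so that $\varrho(\zeta)=1$, and take $\mathfrak h=\mathfrak g$ and $U=I$. Then $\varrho(v_\pm)\to b-a<\Omega$ as $s\to0$.

For the vector and landmark sensors, take the pure rotations $\zeta=\mathbf e_3$ and $\xi=\mathbf e_1$, and use $n_{j,\pm}=\pm\tan(s)\,\xi_t\times\bar y_j$. The outputs coincide by Cayley's identity
$$\exp(2s\xi_t^\times)\big(I-\tan(s)\,\xi_t^\times\big)=I+\tan(s)\,\xi_t^\times.$$

*(ii)* Take $\mathfrak h\cong\mathfrak{sl}_2(\mathbb R)$, with

$$\zeta=\tfrac12\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad U=\exp\operatorname{diag}(\tau/2,-\tau/2),\qquad e^\tau>b/a.$$

The adjoint action of $\mathfrak h$ on $\mathfrak g$ integrates to $SL_2(\mathbb R)$, where $\zeta$ generates a circle. Thus $\exp(t\operatorname{ad}_\zeta)$ is bounded.

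At $s=0$, the bracket in (18) has determinant $(be^{-\tau}-a)(be^\tau-a)/4<0$. For small $s$ it is therefore conjugate to a real diagonal matrix. Such an element has real eigenvalues in every finite-dimensional representation, so $\varrho(v_\pm)=0$.

*(iii)* Let $m=\lceil2bL/\pi\rceil$ and $z_j=\exp(i\pi/2+i\pi j/m)$ for $0\le j\le m$. Let $\alpha_j$ be the Lagrange basis polynomials for these nodes, evaluated at $1$. Since $|z_j-z_l|\ge2|j-l|/m$,

$$\sum_j|\alpha_j|\le\sum_j\frac{m^m}{j!\,(m-j)!}\le(2e)^m.$$

Let $\nu$ be the piecewise linear function with value $\operatorname{Re}\sum_j\alpha_jz_j^l$ at time $l\pi/(2b)$, for $l\in\mathbb Z$. Its frequencies have the form $\pm(2b/\pi)(\arg z_j+2\pi\mathbb Z)$, so $\nu\in\mathcal H_b$. Moreover $\|\nu\|\le(2e)^m$. Interpolation is exact on $1,z,\dots,z^m$, so $\nu=1$ on $[0,L]$.

Take a unit vector $\xi\in\mathfrak g$ and $s=s_0(2e)^{-m}$, with $s_0\le r$ small and fixed. The constant motions $X_\pm=\exp(\pm s\xi)$, with $w=0$ and $n_\pm=\mp s\nu\xi$, give identical data on $[0,L]$. Their distance is at least $s$. $\Box$

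## Appendix C: Proof of Theorem 3

Assume $r,\eta\le r_0\le\rho/8$. The constants below do not depend on $r_0$.

*Coarse stage.* Put $F=X^{-1}\hat X$. By properness, (13) and the bound on $\operatorname{Ad}_X^{-1}$, one has $F=I+O(\tau^2)$ just after a reset. Between resets,
$$\dot F=[F,v]+Fw=w+O(\tau).$$
The signal $w$ varies by $O(\tau)$ over two periods. At the next reset, therefore, $Y^{-1}\hat X=I+\tau w+O(\tau^2)$. After two resets the error of this stage is at most $C\sqrt{r_0}$.

*Refining stage.* It will be shown that, for $\epsilon$ below some $\epsilon_0$ and $\eta\le e^{-3L}$, the output error is at most $\epsilon^2$.

By (2) and the choice of $m$, the Taylor polynomial of degree $m$ at $L$ of any $f\in\mathcal L_{2b}$ has error on $[0,2L]$ at most

$$\|f\|\,\frac{(2bL)^{m+1}}{(m+1)!}\le\|f\|e^{-3L}. \tag{19}$$

On the window, $d(Z,X)\le CL\epsilon$, so $\operatorname{Ad}_Z$ is bounded. For $\theta$ satisfying (a), define $X_\theta$ by $\dot X_\theta=X_\theta(v_y-p)$ and $X_\theta(0)=F_0Z(0)$. Then

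$$\frac{d}{dt}(X_\theta Z^{-1})=X_\theta Z^{-1}\operatorname{Ad}_Z(w_{\rm in}-p),\qquad \int_0^L|w_{\rm in}-p|\le2L\epsilon.$$

The $F_j$ are the terms of the Peano–Baker series of this equation. Hence $X_\theta Z^{-1}$ is within $CL\epsilon$ of $I$ and within $(CL\epsilon)^{N+1}$ of $F_0+\dots+F_N$.

Write $\mathcal R_\theta=\operatorname{res}(X_\theta,y)=\operatorname{res}(X_\theta Z^{-1},y\cdot Z^{-1})$. Then $|\mathcal R_\theta|\le2r_0+CL\epsilon\le\rho/2$. By Taylor's theorem,

$$\Big|(\mu_i)-\Big(\int_0^L\ell_i\mathcal R_\theta\Big)_i\Big|\le\sqrt L\,(CL\epsilon)^{N+1}\le\tfrac12e^{-2L}. \tag{20}$$

The last inequality holds for small $\epsilon$ because $\epsilon^N\le e^{-2L}$.

A feasible $\theta$ exists. Take $F_0=X(0)Z(0)^{-1}$, and let $p$ be the Taylor polynomial of $w_0$. Conditions (a) and (b) follow from (19). Also $d(X_\theta,X)\le CLe^{-3L}$, so $\mathcal R_\theta=n_0+O(Le^{-3L})$. Then (20) gives (c) with $\nu=n_0$.

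Conversely, every feasible $\theta$ produces a fit. Let $w'$ and $\nu$ be as in (b) and (c). Put $q=\mathcal R_\theta-\nu$ on $[0,L]$ and $q=0$ elsewhere. By (20), the projection of $q$ onto polynomials of degree at most $m$ has $L^2(0,L)$ norm at most $2e^{-2L}$.

Fix a real Schwartz function $\psi\in\mathcal L_{2b}$ whose Fourier transform equals one on $[-b,b]$. Split $\psi(t-\cdot)$ into its polynomial projection on $[0,L]$ and a remainder, and bound the remainder by (19). This gives

$$\|\psi*q\|\le2\|\psi\|_{L^2}\,e^{-2L}+CLe^{-3L}\le e^{-L}.$$

The signal $\hat n=\nu+q-\psi*q$ belongs to $\mathcal H_b$ and has norm at most $B$. On $[0,L]$ it is within $e^{-L}$ of $\mathcal R_\theta$. Thus $(X_\theta,w',\hat n)$ is a fit.

Since $e^{-cL}=\epsilon^3$, Theorem 1 gives $d(X_\theta(L),X(L))\le C\epsilon^3$, and $|p-w|\le C\epsilon^3$ on $[L,(1+\sigma)L]$. The reset value $FZ(L)$ is within $C\epsilon^3$ of $X_\theta(L)$. The output error during propagation is therefore at most $CL\epsilon^3\le\epsilon^2$.

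*Cascade.* Choose $r_0$ so that the coarse error is at most $\epsilon_0<1/2$. Use refining stages with $\epsilon=\epsilon_0,\epsilon_0^2,\epsilon_0^4,\dots$, stopping when the output error is at most $\varepsilon$. The window lengths double, and the last is $O(\log1/\varepsilon)$.

The parameter $\theta$ has $O(L)$ entries, and the polynomials in (9) have degree at most $N(N+1)$. At most $\lceil1/\sigma\rceil+1$ windows of a stage are active at once. A stage thus has $O(L^{N(N+1)+1})$ states, and it settles within time $2L$ of its input. Summation over the stages gives the stated bounds. For large $k$ and $C$, the condition $\eta\le\varepsilon^k/C$ implies all the restrictions on $\eta$ used above. $\Box$

## Appendix D: Proof of Theorem 4

*(i)* It suffices to prove (16), since Step 3 of Appendix A then applies. Retain $E,x,\delta$ from that appendix, and put

$$g=\dot EE^{-1},\qquad z=\operatorname{res}(\hat X,y)-n,\qquad \nu=\hat n-n.$$

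Then $|x|\le2r<\pi$, $g=X\delta+O(e^{-L})$ and $z=\nu+O(e^{-L})$. All these signals are uniformly bounded.

Let $M(u)$ be the inverse of the right-trivialized derivative of $\exp$ at $u$. It is normal, with eigenvalues $1$ and $\frac{|u|/2}{\sin(|u|/2)}e^{\pm i|u|/2}$. For $|u|\le\alpha<\pi$ it follows that

$$\xi\cdot M\xi\ge\frac\alpha2\cot\frac\alpha2\,|\xi|^2,\qquad \xi\cdot M\xi\ge\frac{\sin\alpha}{\alpha}\,|M\xi|^2. \tag{21}$$

Both inequalities survive averaging of $M$. The product of the two constants is $\cos^2(\alpha/2)$.

One has $\dot x=M(x)g$. Also $z=\int_0^1M(-n_s)x\,ds$, where $n_s=\log(e^ne^{sx})$. Balls of radius less than $\pi/2$ in $SO(3)$ are geodesically convex, so $|n_s|\le r$.

Use the window (15), with $\gamma\in(0,1)$ to be chosen small. Write $(f,h)=\int_J\phi^2f\cdot h$ and $[f]^2=(f,f)$. By (21),

$$(z,x)\ge\cos(r/2)\,[z][x],\qquad (\dot x,g)\ge\cos r\,[\dot x][g]. \tag{22}$$

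The same inequalities give $[x]\le C[z]$, $[\dot x]\le C[g]$ and $[g]^2\le C(\dot x,g)$.

Put $\Delta=D(\kappa+e^{-L})$, and note that $\int_{\mathbb R\setminus J}\phi^2\le CD\kappa^2$. One has $(z,x)=\int\phi\nu\cdot\tilde x+O(\Delta)$, with $\phi\nu\in\mathcal H_{b-\gamma}$. Plancherel's theorem gives

$$(z,x)\le[z]\,\frac{[\dot x]+\gamma[x]}{b-\gamma}+C\Delta. \tag{23}$$

Integration by parts gives $(\dot x,g)=-\int_Jx\cdot\frac{d}{ds}(\phi X\phi\delta)+O(\Delta)$. Use $|\dot\phi|\le\gamma\phi$, $|\dot X|\le\Omega$, and Plancherel's theorem for $\phi\delta\in\mathcal L_{a+\gamma}$. This yields

$$(\dot x,g)\le(a+\Omega+2\gamma)\,[x][g]+C\Delta. \tag{24}$$

Suppose that $[x]^2\ge K\Delta$ for a large constant $K$. Then (22) and (23) imply

$$[\dot x]\ge\big((b-\gamma)\cos(r/2)-\gamma-C/K\big)[x].$$

In particular $[x]\le C[g]$, so (22) and (24) imply

$$\cos r\,[\dot x]\le(a+\Omega+2\gamma+C/K)\,[x].$$

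For small $\gamma$ and large $K$, these two inequalities contradict the hypothesis. Hence $[x]^2\le C\Delta$. By (24), also $[g]^2\le C\Delta$, and so $[\delta]^2\le C\Delta$.

The functions $x$ and $\delta$ are uniformly Lipschitz, and $\phi\ge e^{-\gamma}$ within unit distance of $-D$. Therefore $|x(-D)|^3+|\delta(-D)|^3\le C\Delta$, which proves (16).

*(ii)* Use (17) with $\zeta=\mathbf e_3$, $\xi=\mathbf e_1$, $U=I$ and $s=r$. Then
$$|v_\pm|^2=a^2+b^2-2ab\cos r,\qquad |w_\pm|=b\sin r,\qquad |n_\pm|=r.$$
Both scenarios are allowed, their measurements coincide, and $d(X_+,X_-)=2r$. Thus $\mathcal E\ge r$. The estimate $\hat X=y$ attains this value. $\Box$
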